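# Three Operator Splitting Attains the Optimal Ratio for Metric Maximum Quadratic Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case quality of relax-and-round methods for the maximum quadratic assignment problem when the distances satisfy the triangle inequality. Yurtsever, Mangalick and Sra (2021) applied Three Operator Splitting (TOS) to the nonconvex relaxation of quadratic assignment and proved a weak form of stationarity. We turn this weak property into a global guarantee. When TOS follows the gradient, it secures one third of the optimum of the relaxation, and approximate stationarity cannot certify more. When it follows a randomly oriented half of the gradient, it secures one half. A suitable rounding then gives a randomized polynomial-time $(1/2-\epsilon)$-approximation for the assignment problem itself. To our knowledge, the best previous ratio was $(e-1)/2e\approx0.316$, due to Nagarajan and Sviridenko (2009). The constant $1/2$ is optimal under the randomized Exponential Time Hypothesis. If the triangle inequality holds up to a factor $\beta$, the optimal constant is $1/(2\beta)$.

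## 1 Introduction

The maximum quadratic assignment problem (Max-QAP) places $n$ facilities at $n$ locations so as to attain

$$
\mathrm{OPT}:=\max_{X\text{ a permutation matrix}}F(X),\qquad F(X):=\tfrac12\operatorname{trace}(WXDX^\top). \tag{1}
$$

The flow matrix $W$ and the distance matrix $D$ are symmetric and nonnegative, with zero diagonals. An assignment $\pi$ therefore has value $F(\pi)=\sum_{i<k}W_{ik}D_{\pi(i)\pi(k)}$. We assume that, for some $\beta\ge1$,

$$
D_{ab}\le\beta\,(D_{ac}+D_{cb})\qquad\text{for all locations }a,b,c. \tag{2}
$$

The case $\beta=1$ is *metric* Max-QAP. It contains max-sum dispersion, max-sum clustering with prescribed cluster sizes, maximum bisection, maximum linear arrangement, and the metric maximum traveling salesman problem. Squared distances satisfy (2) with $\beta=2$.

A common approach in practice is *relax-and-round* (Vogelstein et al., 2015). Let $\mathcal G$ and $\mathcal H$ be the sets of row-stochastic and column-stochastic matrices. One applies a first-order method to the nonconvex problem

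$$
F^\star:=\max_{X\in\mathcal G\cap\mathcal H}F(X) \tag{3}
$$

and rounds the result to a permutation. Yurtsever, Mangalick and Sra (2021) proposed the Three Operator Splitting method (TOS) of Davis and Yin (2017) for the first step, because it needs only projections onto simplices. They reported good assignments in experiments, but their theory does not address the value of the solution.

Their theory bounds $\max_Y\mathbb E\langle\nabla F(z_\tau),Y-z_\tau\rangle$ at a random iterate $z_\tau$. They note that this is weaker than the usual stationarity gap, which has the maximum inside the expectation. The weaker measure has two useful features. An approximation proof needs only one comparison point $Y$, so the measure is sufficient for that purpose. Also, the bound remains true when the gradient is replaced by any bounded vector field. We can therefore design the field for the approximation ratio, even if it is not the gradient of any function.

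**Contributions.** We use this freedom to determine the approximation threshold of (1) and (3).

▷ For metric instances, TOS with the gradient attains $F^\star/3$, up to a vanishing error. No argument based only on approximate stationarity can improve this constant, even for points on a line (Theorem 1).

▷ We construct a random field with which TOS attains $F^\star/(2\beta)$, again up to a vanishing error (Theorem 2).

▷ Our main result is a relax-and-round algorithm that returns a permutation of expected value at least $\frac{1-\epsilon}{2\beta}\mathrm{OPT}$. It runs in polynomial time for every fixed $\epsilon>0$ (Theorem 3). Known hardness of the densest subgraph problem shows that this constant is optimal (Theorem 4).

These results concern maximization. The minimization problem admits no constant ratio unless $\mathrm P=\mathrm{NP}$, even under the triangle inequality (Queyranne, 1986).

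### 1.1 Related Works

Arkin, Hassin and Sviridenko (2001) give a $1/4$-approximation for metric Max-QAP. Nagarajan and Sviridenko (2009) improve the ratio to $(e-1)/2e$, and we know of no later improvement. The ratio $1/2$ is known for dispersion, where $W$ is a clique (Hassin, Rubinstein and Tamir, 1997). Borodin et al. (2017) show that it is optimal there under a planted clique assumption. Without (2), Makarychev, Manokaran and Sviridenko (2014) obtain a ratio of order $n^{-1/2}$.

We take one idea from this line of work. A facility placed at random on one of two distant locations is far, on average, from every other location. The earlier algorithms pair the *locations* greedily. They lose a factor of two through this idea, and a second factor when they decide which facilities receive the distant pairs. We pair the *facilities* at random, and this step loses nothing in expectation. Its proof is a symmetry argument of the kind used by Pitt (1985) for vertex cover and by Ailon, Charikar and Newman (2008) for correlation clustering.

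Maskan et al. (2025) and Pokutta (2025) study further first-order methods on the nonconvex relaxation and assess the assignments empirically. Varma, Waldspurger and Massoulié (2025) and Massoulié et al. (2026) prove recovery guarantees for convex relaxations on random instances with a planted permutation. Our guarantees hold for every instance satisfying (2).

Stationary points are known to give approximation guarantees in continuous submodular maximization (Hassani, Soltanolkotabi and Karbasi, 2017). Ghadiri, Santiago and Shepherd (2021) develop continuous methods for diversity objectives. Changing the search direction to improve a ratio is the idea behind non-oblivious local search (Filmus and Ward, 2014). For general fields, the weak measure above is the *expected variational inequality* of Zhang et al. (2025), and our use of it resembles the smoothness arguments of Roughgarden (2015).

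**Notation.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. Row $i$ of $X$ is $X_i$. For probability vectors $p,q$ on the locations, let $d(p,q):=\sum_{a,b}p_aq_bD_{ab}$. Then $F(X)=\sum_{i<k}W_{ik}\,d(X_i,X_k)$ on $\mathcal G$.

We put $\Lambda:=\|D\|_\infty\sum_{i<k}W_{ik}$ and assume $\Lambda>0$. Placing the largest flow on the largest distance shows that

$$
\Lambda\le\tfrac12n^2\,\mathrm{OPT}. \tag{4}
$$

## 2 Basic Setup: Stationarity in Expectation

We first isolate the property of TOS that we use.

**Definition 1.** Let $S:\mathcal G\to\mathbb R^{n\times n}$. A random matrix $Z\in\mathcal G\cap\mathcal H$ is *$\eta$-stationary in expectation* for $S$ if

$$
\mathbb E\langle S(Z),Y-Z\rangle\le\eta\qquad\text{for every fixed }Y\in\mathcal G\cap\mathcal H. \tag{5}
$$

The iterates of TOS are only approximately feasible. We repair the output as in Altschuler, Weed and Rigollet (2017). Given $z\in\mathcal G$, scale down every column whose sum exceeds one so that it sums to one. Let $p,q\ge0$ be the resulting vectors of row and column deficits. They have the same sum $\theta$. Adding $pq^\top/\theta$, or nothing if $\theta=0$, gives a matrix $\operatorname{rep}(z)\in\mathcal G\cap\mathcal H$.

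> **Algorithm 1: TOS with a field $S$**
>
> **Input:** Step-size $\gamma$ and number of iterations $T$. Set $y_1=\frac1n\mathbf 1\mathbf 1^\top$.
>
> **For** $t=1,\dots,T$:
>
> - $z_t=\operatorname{proj}_{\mathcal G}(y_t)$
> - $x_t=\operatorname{proj}_{\mathcal H}\big(2z_t-y_t+\gamma S(z_t)\big)$
> - $y_{t+1}=y_t-z_t+x_t$
>
> **Return:** $Z=\operatorname{rep}(z_\tau)$, where $\tau$ is uniform on $\{1,\dots,T\}$.

**Lemma 1.** *Let $S(X)=AXD+C$, where $A,C,D$ are nonnegative $n\times n$ matrices. Let $M>0$ satisfy*

$$
M\ge\|D\|_\infty\|A\|_1+\sum_i\max_aC_{ia}.
$$

*With $\gamma=1/(2MT^{2/3})$, the output of Algorithm 1 is $\eta$-stationary in expectation for $\eta=13Mn^{3/2}T^{-1/3}$.*

This adapts Theorem 2 of Yurtsever et al. (2021), and Appendix A gives the proof. The matrix $A$ need not be symmetric, so $S$ need not be a gradient.

Condition (2) enters through the following fact.

**Observation 1.** *For all probability vectors $p,q,r$,*

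$$
d\Big(\frac{p+q}2,\,r\Big)=\frac{d(p,r)+d(r,q)}2\ \ge\ \frac{d(p,q)}{2\beta}. \tag{6}
$$

*Proof.* Average (2) over independent $a\sim p$, $b\sim q$ and $c\sim r$. ∎

## 3 TOS with the Gradient

We begin with the usual direction, $\nabla F(X)=WXD$.

**Theorem 1.** *Let $\beta=1$.*

*(i) With $S=\nabla F$ and $\gamma=1/(4\Lambda T^{2/3})$, Algorithm 1 satisfies*

$$
\mathbb E F(Z)\ge\frac{F^\star}3-\frac{9\Lambda n^{3/2}}{T^{1/3}}.
$$

*(ii) For every $\delta>0$, there are an instance with locations on the real line and a permutation matrix $X$ such that*

$$
\max_{Y\in\mathcal G\cap\mathcal H}\langle\nabla F(X),Y-X\rangle\le\delta F(X)\qquad\text{and}\qquad 0<F(X)\le\frac{\mathrm{OPT}}3 .
$$

*Proof of (i).* Let $Y$ solve (3). Two applications of (6) give

$$
d(Y_i,Y_k)\le d(Y_i,Z_k)+d(Z_k,Z_i)+d(Z_i,Y_k).
$$

Multiply by $W_{ik}$ and sum over $i<k$. Since $\langle\nabla F(Z),Z\rangle=2F(Z)$, we obtain

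$$
F^\star\le F(Z)+\langle\nabla F(Z),Y\rangle=3F(Z)+\langle\nabla F(Z),Y-Z\rangle .
$$

Take expectations and apply Lemma 1 with $M=2\Lambda$. ∎

Part (ii) is proved in Appendix B. It shows that controlling the stronger stationarity gap would not improve the constant. We change the field instead.

## 4 TOS with an Oriented Flow

The gradient counts each flow at both of its endpoints. We will count each flow at one endpoint only. Call $\{i,k\}$ an *edge* if $W_{ik}>0$. An edge is *live* while both of its endpoints are unpaired.

> **Algorithm 2: Random pairing and orientation**
>
> **While** there is a live edge:
>
> - Draw a live edge $\{u,v\}$ with probability proportional to $W_{uv}$.
> - Orient this edge arbitrarily. Orient every other live edge at $u$ or $v$ away from $\{u,v\}$.
> - Declare $\{u,v\}$ a pair.
>
> Pair the remaining facilities arbitrarily, leaving one single if $n$ is odd.

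Let $N=\lfloor n/2\rfloor$, and denote the pairs by $\{u_j,v_j\}$ for $j=1,\dots,N$. Put $\vec W_{ik}=W_{ik}$ if the edge is oriented from $i$ to $k$, and $\vec W_{ik}=0$ otherwise. Every edge is oriented exactly once, so

$$
F(X)=\sum_{i,k}\vec W_{ik}\,d(X_i,X_k)=\langle\vec WXD,X\rangle . \tag{7}
$$

The *charge* of pair $j$ is its outgoing flow,

$$
\omega_j:=\sum_k\big(\vec W_{u_jk}+\vec W_{v_jk}\big).
$$

Facilities that remain after the loop have no outgoing flow.

The charges form a weighted matching on the facilities. The next lemma says that this matching is an unbiased estimator of the whole flow matrix.

**Lemma 2.** *For every fixed symmetric array $(\lambda_{ik})$,*

$$
\mathbb E\sum_{j=1}^N\omega_j\,\lambda_{u_jv_j}=\sum_{i<k}W_{ik}\,\lambda_{ik}.
$$

*Proof.* Fix an edge $e$. Condition on the history before some round in which $e$ is live. Let $w$ be the total weight of the live edges. Let $\nu$ be the total weight of the live edges that meet $e$, including $e$ itself.

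In this round, $e$ is drawn with probability $W_e/w$, and it then receives charge $\nu$. It ceases to be live with probability $\nu/w$. Hence the expected charge that $e$ receives in the round equals $W_e$ times the probability that it ceases to be live in the round.

Every edge ceases to be live exactly once. Summing over the rounds shows that the expected charge of $e$ is $W_e$. Pairs that are not edges have charge zero, and the claim follows by linearity. ∎

Let $P$ be the matrix that averages the two rows of each pair and fixes the row of the single facility, if there is one. It is symmetric and doubly stochastic.

**Theorem 2.** *Assume (2). Run Algorithm 2, and then run Algorithm 1 with*

$$
S(X)=P\vec WPXD\qquad\text{and}\qquad\gamma=\frac1{2\Lambda T^{2/3}}.
$$

*Then $PZ\in\mathcal G\cap\mathcal H$, and*

$$
\mathbb E F(PZ)\ge\frac{F^\star}{2\beta}-\frac{13\Lambda n^{3/2}}{T^{1/3}}.
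$$

*Proof.* Fix a solution $Y$ of (3), and condition on the pairing. By (7), $\langle S(Z),Z\rangle=F(PZ)$. If facility $i$ belongs to pair $j$, then $(PY)_i=(Y_{u_j}+Y_{v_j})/2$. Observation 1 therefore gives, for every value of $Z$,

$$
\langle S(Z),Y\rangle=\sum_{i,k}\vec W_{ik}\,d\big((PY)_i,(PZ)_k\big)\ \ge\ \frac1{2\beta}\sum_j\omega_j\,d(Y_{u_j},Y_{v_j}).
$$

Since $\|P\vec WP\|_1=\sum_{i<k}W_{ik}$, Lemma 1 applies with $M=\Lambda$. It yields

$$
\mathbb E_\tau F(PZ)\ge\frac1{2\beta}\sum_j\omega_j\,d(Y_{u_j},Y_{v_j})-\frac{13\Lambda n^{3/2}}{T^{1/3}}.
$$

By Lemma 2, the sum has expectation $F(Y)=F^\star$ over the pairing. ∎

## 5 Relax-and-Round with the Optimal Ratio

It remains to produce a permutation. Rounding with the correct marginals is not enough, because correlations between facilities can reduce a quadratic objective.

We therefore average over large *blocks* of pairs. Each location can then choose a block independently, and capacities are exceeded only slightly. Averaging over blocks can be costly for the few pairs with the largest charges. We call these pairs the *head* and place them exactly.

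> **Algorithm 3: Relax-and-round**
>
> **Input:** $\epsilon\in(0,1)$. Set $\kappa=\lceil36/\epsilon^2\rceil$, $R=\lceil3/\epsilon\rceil$ and $T=\lceil40\beta n^{7/2}/\epsilon\rceil^3$. If $N<3^R\kappa$, solve (1) by enumeration and stop.
>
> **1. Pairs.** Run Algorithm 2. Number the pairs so that $\omega_1\ge\dots\ge\omega_N$.
>
> **2. Head.** Draw $r$ uniformly from $\{0,\dots,R-1\}$ and set $m=3^r\kappa$. Find disjoint pairs of locations $\{a_j,b_j\}$, $j\le m$, that maximize $H=\sum_{j\le m}\omega_jD_{a_jb_j}$. These locations and the first $m$ pairs of facilities form the head. All other facilities and locations form the *tail*.
>
> **3. Blocks.** Divide pairs $m+1,\dots,N$ into consecutive blocks of $\kappa$ pairs. Add any leftover pairs, and the single facility, to the last block. Let $P$ average the tail facilities within each block.
>
> **4. Relax.** For a row-stochastic matrix $X$ on the tail, define an $n\times n$ matrix $\bar X$. Its tail rows are those of $PX$, extended by zeros. Both rows of head pair $j$ are uniform on $\{a_j,b_j\}$. Obtain $Z$ from Algorithm 1 in dimension $n-2m$, with $\gamma=1/(2\Lambda T^{2/3})$ and
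> $$S(X)=P\,\big[\vec W\bar XD\big]_{\mathrm{tail},\mathrm{tail}}.$$
>
> **5. Round.** Make the following random choices independently.
>
> - Place each head pair $j$ on $\{a_j,b_j\}$ in a uniformly random order.
> - Let each tail location $a$ apply to one block, choosing block $I$ with probability $\sum_{i\in I}Z_{ia}$.
> - In each block, pad the smaller of the facility set and the applicant set with dummies. Match the two sets by a uniformly random bijection.
>
> Discard the matches that involve dummies. Assign the remaining facilities to the remaining locations arbitrarily.
>
> **Return:** The resulting permutation $\pi$.

**Theorem 3.** *Assume (2), and let $\epsilon\in(0,1)$. Algorithm 3 returns a permutation with*

$$
\mathbb E F(\pi)\ \ge\ \frac{1-\epsilon}{2\beta}\,\mathrm{OPT}.
$$

*Its running time is $\operatorname{poly}(n,\beta,1/\epsilon)+2^{2^{O(1/\epsilon)}}$.*

*Proof sketch.* An optimal assignment sends the pairs of facilities to pairs of locations. Sort their lengths as $\ell_1\ge\ell_2\ge\cdots$. By Lemma 2, $\sum_j\omega_j\ell_j$ has expectation at least $\mathrm{OPT}$.

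Up to the factor $1/(2\beta)$, the head recovers the terms with $j\le m$, and the argument of Theorem 2 recovers those with $j>3m$. The ranges $(m,3m]$ are disjoint for different values of $r$. The omitted terms therefore cost at most a fraction $1/R$ on average. Rounding costs at most a fraction $2/\sqrt\kappa$. Appendix C gives the complete proof. ∎

**Remark 1.**

1. For fixed $\beta$, take $\epsilon=C/\log\log n$ with a sufficiently large constant $C$. This gives the ratio $1/(2\beta)-o(1)$ in polynomial time.
2. We count arithmetic operations. For rational data, the numbers also have polynomial length. Indeed, $\gamma$ is rational, and each iteration multiplies a common denominator by a fixed integer of polynomial length.
3. Asymmetric flows can be symmetrized. If there are fewer facilities than locations, one can add facilities with zero flow.
4. The proof uses TOS only through (5). Any other method with that guarantee could replace it.

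### 5.1 Optimality of the Ratio

The lower bound already holds for dispersion. It combines the standard two-distance construction (see Borodin et al., 2017) with a theorem of Manurangsi (2017). We state it so that it also covers the relaxation (3).

**Theorem 4.** *Assume the Exponential Time Hypothesis for randomized algorithms. Fix a rational $\beta\ge1$ and $\epsilon>0$. No randomized polynomial-time algorithm returns, on every instance satisfying (2), a matrix $X\in\mathcal G\cap\mathcal H$ with*

$$
\mathbb EF(X)\ge\Big(\frac1{2\beta}+\epsilon\Big)\mathrm{OPT}.
$$

The proof is in Appendix D. Permutation matrices lie in $\mathcal G\cap\mathcal H$, and $F^\star\ge\mathrm{OPT}$. Hence the constants in Theorems 2 and 3 are both optimal.

## 6 Conclusions

Under the randomized Exponential Time Hypothesis, the approximation threshold of metric Max-QAP is $1/2$. A relax-and-round method with one run of TOS attains it up to an arbitrarily small loss. The proof uses only stationarity in expectation, applied to a field that need not be a gradient.

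Several questions remain open.

*(i)* Can the ratio be made exactly $1/2$, or the running time polynomial in $1/\epsilon$? Only the exhaustive searches in Algorithm 3 are superpolynomial in $1/\epsilon$.

*(ii)* Does the same ratio hold when the objective has an additional nonnegative linear term? Averaging over blocks does not preserve such a term.

*(iii)* What is the threshold for Euclidean or Manhattan distances? Theorem 4 uses general metrics.

*(iv)* Our iteration bound is a polynomial of high degree, and we have not tested the method numerically. It would be useful to know whether the oriented field also helps in practice.

## Appendix A. The Key Lemma of TOS

*Proof of Lemma 1.* We follow Lemma 5 and Theorem 2 of Yurtsever et al. (2021), and then account for the repair step.

**Bounds on the field.** Put $M_i=\|D\|_\infty\sum_kA_{ik}+\max_aC_{ia}$, so that $\sum_iM_i\le M$. For $X\in\mathcal G$, the entries in row $i$ of $S(X)$ lie in $[0,M_i]$. Fix $Y\in\mathcal G\cap\mathcal H$ and let $\psi(X)=\langle S(X),Y-X\rangle$. Then

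$$
\|S(X)\|\le\sqrt n\,M\qquad\text{and}\qquad\psi(X)\ge-M. \tag{8}
$$

For $X,X'\in\mathcal G$, every row of $Y-X'$ has $\ell_1$ norm at most two. Therefore

$$
|\psi(X)-\psi(X')|\le|\langle S(X),X'-X\rangle|+|\langle A(X-X')D,\,Y-X'\rangle|\le3M\|X-X'\|_1. \tag{9}
$$

**One iteration.** The two projections satisfy

$$
\langle y_t-z_t,Y-z_t\rangle\le0,\qquad\langle2z_t-y_t+\gamma S(z_t)-x_t,\,Y-x_t\rangle\le0 .
$$

Add these inequalities and use $y_{t+1}-y_t=x_t-z_t$. This gives

$$
2\gamma\langle S(z_t),Y-x_t\rangle\le2\langle y_{t+1}-y_t,Y-y_{t+1}\rangle=\|y_t-Y\|^2-\|y_{t+1}-Y\|^2-\|x_t-z_t\|^2 .
$$

**Averaging.** Let $\delta=\mathbb E\|x_\tau-z_\tau\|$. We have $\|y_1-Y\|^2=\|Y\|^2-1\le n$ and $1/(2\gamma)=MT^{2/3}$. Averaging over $t$, and using Jensen's inequality and (8), we get

$$
\mathbb E\psi(z_\tau)+MT^{2/3}\delta^2\le nMT^{-1/3}+\sqrt n\,M\delta . \tag{10}
$$

Since $\psi\ge-M$, it follows that $\delta^2\le\sqrt n\,T^{-2/3}\delta+n/T+T^{-2/3}$. Hence

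$$
\delta\le\sqrt n\,T^{-2/3}+\sqrt{n/T}+T^{-1/3}\le3\sqrt n\,T^{-1/3}.
$$

Substituting into (10) gives $\mathbb E\psi(z_\tau)\le4nMT^{-1/3}$.

**Repair.** Let $c_a$ be the column sums of $z_\tau$. The repair removes mass $\theta=\frac12\sum_a|c_a-1|$ and adds the same amount. Since $x_\tau\in\mathcal H$,

$$
\|Z-z_\tau\|_1\le\sum_a|c_a-1|\le\|z_\tau-x_\tau\|_1\le n\|z_\tau-x_\tau\| .
$$

By (9), $\mathbb E\psi(Z)\le4nMT^{-1/3}+3Mn\delta\le13Mn^{3/2}T^{-1/3}$. ∎

## Appendix B. Proof of Theorem 1(ii)

Take integers $L,K\ge2$. For $s=-1,0,\dots,L$, place $K^{s+1}$ locations at the point $p_s=(-1/3)^s$. For $s=0,\dots,L$, create a class $V_s$ of $K^s$ facilities. For $0\le s<L$, spread a total flow of $3^s$ uniformly between $V_s$ and $V_{s+1}$. Add facilities with zero flow until their number equals the number of locations.

Let $X$ place $V_s$ at $p_s$ for every $s$. Since $|p_s-p_{s+1}|=\frac43\,3^{-s}$, we have $F(X)=4L/3$. Placing every $V_s$ at $p_{s-1}$ is also feasible, and it has value $4L$. Thus $F(X)\le\mathrm{OPT}/3$.

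For a facility in $V_s$ and a location at $p$, the corresponding entry of $\nabla F(X)$ is $h_s(p)/K^s$, where

$$
h_s(p)=\mathbf 1_{\{s>0\}}\,3^{s-1}|p-p_{s-1}|+\mathbf 1_{\{s<L\}}\,3^s|p-p_{s+1}| .
$$

The function $h_s$ is convex and is at most $8/3$ at both $p_{s-1}$ and $p_s$. It is therefore at most $8/3$ on the segment between them. This segment contains every $p_{s'}$ with $s'\ge s-1$.

There are at most $2K^{s-1}$ other locations. A doubly stochastic matrix $Y$ can send at most a fraction $2/K$ of the mass of $V_s$ to them. Consequently,

$$
\langle\nabla F(X),Y\rangle\le\tfrac83(L+1)+C_L/K,
$$

where $C_L$ depends only on $L$. On the other hand, $\langle\nabla F(X),X\rangle=2F(X)=8L/3$. For large $K$, the gap is thus at most $3=\frac9{4L}F(X)$. Take $L\ge9/(4\delta)$. ∎

## Appendix C. Proof of Theorem 3

If $N<3^R\kappa$, enumeration is exact and takes time $2^{2^{O(1/\epsilon)}}$. Assume from now on that $N\ge3^R\kappa$. Then $m\ge\kappa$ and $N-m\ge\kappa$. Every block has at least $2\kappa$ facilities, and the last block contains fewer than $2\kappa$ pairs.

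### C.1 Computing the head

The following reduction is standard for matchings of small cardinality.

**Lemma 3.** *Step 2 can be carried out in time $\operatorname{poly}(n)+m^{O(m)}$.*

*Proof.* List all pairs of locations by decreasing length, breaking ties in a fixed way. Let $E$ consist of the pairs that are among the first $2m-1$ pairs at each of their two endpoints. Among the optimal solutions of Step 2, take one that minimizes the sum of the list positions of its pairs.

Consider one of its pairs, $\{a,b\}$. The other pairs occupy $2m-2$ locations. No earlier pair in the list can avoid all these locations. Otherwise it could replace $\{a,b\}$, which would not decrease the objective and would decrease the sum of positions.

It follows that at most $2m-2$ earlier pairs contain $a$, and likewise for $b$. Hence $\{a,b\}\in E$. The graph $E$ has maximum degree at most $2m-1$, so at most $(2m-2)(2m-1)<4m^2$ members of $E$ precede $\{a,b\}$.

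It therefore suffices to enumerate the ordered $m$-tuples from the first $4m^2$ members of $E$. ∎

Since $m\le3^R\kappa=2^{O(1/\epsilon)}$, and all other steps take polynomial time, this proves the stated running time.

### C.2 The value of the relaxation

Fix an optimal permutation $\pi^\star$ before running the algorithm. Let $\ell_1\ge\dots\ge\ell_N$ be the sorted lengths of the disjoint location pairs $\{\pi^\star(u_j),\pi^\star(v_j)\}$. Put $\ell_j=\omega_j=0$ for $j>N$, and define $V=\sum_j\omega_j\ell_j$. These quantities depend on the pairing but not on $r$. The rearrangement inequality and Lemma 2 give

$$
\mathbb EV\ge\mathbb E\sum_{j\le N}\omega_jD_{\pi^\star(u_j)\pi^\star(v_j)}=\mathrm{OPT}. \tag{11}
$$

The $m$ longest of these location pairs are a candidate in Step 2. Hence

$$
H\ge\sum_{j\le m}\omega_j\ell_j. \tag{12}
$$

For row-stochastic matrices $X,Y$ on the tail, the symmetry of $P$ gives

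$$
\langle S(X),Y\rangle=\sum_{i\in\mathrm{tail}}\ \sum_{k=1}^n\vec W_{ik}\,d(\bar Y_i,\bar X_k). \tag{13}
$$

**Lemma 4.** *Given the pairing and $r$,*

$$
\mathbb E_\tau\langle S(Z),Z\rangle\ge\frac1{2\beta}\sum_{j>3m}\omega_j\ell_j-\frac{\epsilon}{6\beta}\,\mathrm{OPT}.
$$

*Proof.* We first construct a comparison point. At most $2m$ of the $N$ location pairs above contain a head location. List the others by decreasing length, and assign them in this order to the facility pairs $m+1,m+2,\dots$. Complete this assignment arbitrarily to a permutation matrix $Y$ on the tail.

For $s\le N-2m$, the $s$-th listed pair exists and has length at least $\ell_{s+2m}$. Thus every tail pair $j$ receives two locations at distance at least $\ell_{j+m}$. This also holds when $j+m>N$, since then $\ell_{j+m}=0$.

We claim that every facility $i$ in a tail pair $j$ satisfies

$$
d(\bar Y_i,q)\ge\frac{\ell_{j+2m}}{2\beta}\qquad\text{for every probability vector }q. \tag{14}
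$$

If $j$ lies in the last block, then $j+2m\ge j+2\kappa>N$, and (14) is trivial. Otherwise, every pair $j'$ in its block satisfies $j'\le j+\kappa\le j+m$. Each such pair has therefore received locations at distance at least $\ell_{j+2m}$. The row $\bar Y_i$ is the average of the uniform distributions on these location pairs. Applying (6) to each of them proves (14).

The charges are nonincreasing. Hence (13) and (14) give, for every row-stochastic $X$,

$$
\langle S(X),Y\rangle\ge\frac1{2\beta}\sum_{j>m}\omega_j\ell_{j+2m}\ge\frac1{2\beta}\sum_{j>3m}\omega_j\ell_j. \tag{15}
$$

Using subscripts $\mathrm h$ and $\mathrm t$ for the head and the tail, the field is

$$
S(X)=\big(P\vec W_{\mathrm{tt}}P\big)XD_{\mathrm{tt}}+P\vec W_{\mathrm{th}}\bar X_{\mathrm{hh}}D_{\mathrm{ht}} .
$$

The matrix $\bar X_{\mathrm{hh}}$ is row-stochastic and does not depend on $X$. Multiplication by $P$ preserves the sum of the entries. So Lemma 1 applies with $M=\Lambda$. By (4) and the choice of $T$, its error is at most

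$$
\frac{13\Lambda n^{3/2}}{T^{1/3}}\le\frac{13\,\epsilon}{80\,\beta}\,\mathrm{OPT}\le\frac{\epsilon}{6\beta}\,\mathrm{OPT}.
$$

The matrix $Y$ does not depend on $\tau$. Combining (5) with (15) proves the lemma. ∎

### C.3 Rounding

**Lemma 5.** *Given the outcome of Steps 1–4,*

$$
\mathbb EF(\pi)\ge\frac H{2\beta}+\Big(1-\frac2{\sqrt\kappa}\Big)\langle S(Z),Z\rangle .
$$

*Proof.* We bound the expected length of each oriented edge $i\to k$.

**Edges leaving a head facility.** Let $i$ belong to head pair $j$. If $k$ is its partner, the edge has length $D_{a_jb_j}$. Otherwise, $\pi(k)$ is independent of the order chosen for pair $j$. By (2), the expected length is then at least $D_{a_jb_j}/(2\beta)$. These edges contribute at least $H/(2\beta)$ in total.

**Overflow of a block.** Let $|I|$ be the number of facilities in block $I$, and let $n_I$ be its number of applicants. Put $Q_I=\max\{|I|,n_I\}$. Location $a$ applies to $I$ with probability $|I|\bar Z_{ia}$, where $i$ is any facility of $I$. These probabilities sum to $|I|$ over all tail locations.

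Condition on the choices of at most two locations. Then $n_I\le2+n_I'$, where $n_I'$ is a sum of independent indicators with mean and variance at most $|I|$. Therefore

$$
\mathbb E(n_I-|I|)_+\le2+\mathbb E(n_I'-\mathbb En_I')_+\le2+\tfrac12\sqrt{|I|}.
$$

Since $|I|\ge2\kappa$ and $\kappa\ge4$, under the same conditioning we have

$$
\mathbb E\Big[1-\frac{|I|}{Q_I}\Big]\le\frac{2}{|I|}+\frac1{2\sqrt{|I|}}\le\frac1{\sqrt\kappa}. \tag{16}
$$

**Edges within the tail.** Let $i\in I$ and $k\in K$ be distinct facilities, and let $a\ne b$ be tail locations. Suppose that $a$ applies to $I$ and $b$ applies to $K$. Given all applications, the bijections match $i$ to $a$ and $k$ to $b$ with probability $1/(Q_IQ_K)$ if $I\neq K$. If $I=K$, the probability is $1/(Q_I(Q_I-1))$, which is larger than $1/Q_I^2$. In both cases,

$$
\Pr[\pi(i)=a,\ \pi(k)=b]\ge\bar Z_{ia}\bar Z_{kb}\ \mathbb E\Big[\frac{|I|}{Q_I}\frac{|K|}{Q_K}\ \Big|\ a\text{ applies to }I,\ b\text{ applies to }K\Big].
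$$

For $x,y\in[0,1]$ we have $xy\ge1-(1-x)-(1-y)$. By (16), the conditional expectation is thus at least $1-2/\sqrt\kappa$. Multiply by $D_{ab}$ and sum over $a\ne b$. The diagonal of $D$ vanishes, so

$$
\mathbb ED_{\pi(i)\pi(k)}\ge\Big(1-\frac2{\sqrt\kappa}\Big)\,d(\bar Z_i,\bar Z_k). \tag{17}
$$

**Edges from the tail to the head.** Conditioning on one application gives $\Pr[\pi(i)=a]\ge(1-1/\sqrt\kappa)\bar Z_{ia}$ in the same way. For a head facility $k$, the location $\pi(k)$ is independent of $\pi(i)$ and has law $\bar Z_k$. Hence (17) holds here as well.

Multiply (17) by $\vec W_{ik}$, sum over tail facilities $i$ and all $k$, and use (13). ∎

### C.4 Completing the proof

Combine (12) with Lemmas 4 and 5. Given the pairing and $r$,

$$
\mathbb EF(\pi)\ge\frac{1-2/\sqrt\kappa}{2\beta}\Big(V-\sum_{m<j\le3m}\omega_j\ell_j\Big)-\frac\epsilon{6\beta}\,\mathrm{OPT}.
$$

The ranges $(3^r\kappa,3^{r+1}\kappa]$ are disjoint. The subtracted sum therefore has average at most $V/R$ over $r$. Average over the pairing as well, and use (11). Since $2/\sqrt\kappa\le\epsilon/3$ and $1/R\le\epsilon/3$,

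$$
\mathbb EF(\pi)\ge\frac{(1-\epsilon/3)^2-\epsilon/3}{2\beta}\,\mathrm{OPT}\ge\frac{1-\epsilon}{2\beta}\,\mathrm{OPT}.\qquad∎
$$

## Appendix D. Proof of Theorem 4

Manurangsi (2017) proves the following under the Exponential Time Hypothesis. There is a constant $c>0$ such that, with $\delta=n^{-1/(\log\log n)^c}$, no polynomial-time algorithm that is given an $n$-vertex graph and an integer $k$ can distinguish these two cases:

- The graph contains a $k$-clique.
- Every set of $k$ vertices spans at most $\delta\binom k2$ edges.

His proof is a reduction from 3-SAT, so it applies to randomized algorithms under the randomized hypothesis. We use only that $\delta\to0$, and we may assume $k\ge2$.

Take the vertices as locations. Set $D_{ab}=2\beta$ for adjacent vertices and $D_{ab}=1$ for distinct nonadjacent vertices. Then (2) holds. Let $W$ have unit flow between every two of the first $k$ facilities, and no other flow. Every $X\in\mathcal G\cap\mathcal H$ satisfies $F(X)\le2\beta\binom k2$.

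In the first case, $\mathrm{OPT}=2\beta\binom k2$. An algorithm with the stated ratio would have $\mathbb EF(X)\ge(1+2\beta\epsilon)\binom k2$. It would therefore return a value above $(1+\beta\epsilon)\binom k2$ with probability at least $\epsilon/2$.

In the second case, take any $X\in\mathcal G\cap\mathcal H$ and let $\mu=\sum_{i\le k}X_i$. The entries of $\mu$ lie in $[0,1]$ and sum to $k$. Form a set $U$ by including each vertex $a$ independently with probability $\mu_a$. Let $e(U)$ be the number of edges it spans. Then

$$
F(X)\le\binom k2+(2\beta-1)\sum_{\{a,b\}\text{ adjacent}}\mu_a\mu_b=\binom k2+(2\beta-1)\,\mathbb Ee(U).
$$

If $|U|\ge k$, averaging over its $k$-subsets gives $e(U)\le\delta\binom{|U|}2$. If $|U|<k$, enlarging $U$ gives $e(U)\le\delta\binom k2$. Since $\mathbb E\binom{|U|}2\le k^2/2$, we obtain $\mathbb Ee(U)\le\delta k^2\le4\delta\binom k2$. Hence $F(X)\le(1+8\beta\delta)\binom k2$, which is below $(1+\beta\epsilon)\binom k2$ for large $n$.

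Repeating the algorithm $O(1/\epsilon)$ times would distinguish the two cases, a contradiction. ∎
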